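# Splitting with Names

Claude

*Autonomous unpublished manuscript*

### Its Simulation by Conflict Resolution, or by Resolution, Has Worst-Case Size $2^{\Theta(N/\log N)}$

**Abstract.** This paper determines the cost of simulating AVATAR-style splitting in the conflict resolution calculus and in first-order resolution. In this style of splitting, components receive reusable propositional names, and clauses over the names are derived by resolution. We work without equality and measure size in literals. Every refutation of size $N$ with such splitting can be replaced by one of size $2^{O(N/\log N)}$ in either calculus. For infinitely many $N$, size $2^{\Omega(N/\log N)}$ is necessary, even when every named component is a single literal. Without function symbols, a lower bound of $2^{\Omega(\sqrt{N/\log N})}$ remains.

## 1. Introduction

A clause whose parts share no variables can be split into cases, and first-order provers rely heavily on this. Slaney and Woltzenlogel Paleo (2016) proposed their *conflict resolution* calculus **CR** as a single proof system that accounts for such provers. In support, they simulate a form of splitting in which each case has its own refutation. The AVATAR architecture (Voronkov 2014) does more. It names the components, recognizes them when they recur, and lets a SAT-solver learn clauses over the names. Since **CR** has both decisions and clause learning, one would expect it to simulate this efficiently too. This paper asks whether it does.

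We recall **CR** (in Section 2) and splitting with names (in Section 3), and relate them through an intermediate calculus (in Section 4). The main result (in Section 5) is that the answer is negative. Some clause sets have refutations of size $N$ with splitting, while all their refutations in **CR** or in resolution have size $2^{\Omega(N/\log N)}$. The named components are single literals, so **CR** can assume each of them as a decision. The difference lies in what is learned. Splitting records that some assumption has failed, whereas **CR** must list the instances at which it may have failed.

A separation persists in the Bernays–Schönfinkel fragment (as shown in Section 6). Finally, we give a simulation of size $2^{O(N/\log N)}$ for arbitrary components (in Section 7). The main lower bound is therefore optimal up to the constant in the exponent.

## 2. Recalling Conflict Resolution

We consider first-order clauses without equality. The dual of a literal $\ell$ is $\overline{\ell}$, and the empty clause is $\bot$. The *size* $|K|$ of a clause is its number of literal occurrences, with $|\bot|=1$. Derivations are directed acyclic graphs. The size of a derivation is the sum of the sizes of its clauses, so terms are not counted. Logarithms are binary.

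The *resolution calculus* has binary resolution and factoring as separate rules. The calculus **CR** has input clauses and *decision literals* as leaves, and the following rules:

- *Unit-propagating resolution:* from $\ell_1,\dots,\ell_j$ and $\overline{\ell'_1}\vee\dots\vee\overline{\ell'_j}\vee\ell$, infer $\ell\sigma$, where $\ell_i\sigma=\ell'_i\sigma$ for all $i$.
- *Conflict:* from $\ell$ and $\overline{\ell'}$, infer $\bot$, where $\ell\sigma=\ell'\sigma$.
- *Clause learning:* from $\bot$, discharge some decisions and infer the disjunction of the duals of their open instances.

The set $\Delta$ of *open instances* is $\{\ell\}$ at a decision $\ell$ and is empty at an input clause. The first two rules take the union of their premises' sets and apply $\sigma$. Clause learning removes the instances that it discharges. A refutation ends in $\bot$ with $\Delta$ empty. The sets $\Delta$ do not count towards size.

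We will use the fact that **CR** simulates resolution with a linear increase in size (Slaney and Woltzenlogel Paleo 2016, Theorem 1).

## 3. Recalling Splitting

Let $\Gamma_1,\dots,\Gamma_k$ be variable-disjoint. *Backtracking splitting* refutes $S\cup\{\Gamma_1\vee\dots\vee\Gamma_k\}$ by refuting each $S\cup\{\Gamma_i\}$ separately. This is the form considered by Slaney and Woltzenlogel Paleo.

Alternatively, components can be represented by propositional symbols (Riazanov and Voronkov 2001; de Nivelle 2001). For each non-empty clause $\Gamma$ without names, let its *name* $\langle\Gamma\rangle$ be a new nullary predicate. Clauses that differ only by a renaming of variables have the same name. *Resolution with splitting*, abbreviated **RS**, extends the resolution calculus by two rules:

$$
\frac{\Gamma\vee\Lambda}{\langle\Gamma\rangle\vee\Lambda}\ \text{(split)}
\qquad\qquad
\frac{}{\neg\langle\Gamma\rangle\vee\Gamma}\ \text{(component)}
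$$

In a split, $\Gamma$ and $\Lambda$ must share no variables. Input clauses contain no names. Both rules are sound when $\langle\Gamma\rangle$ is read as the universal closure of $\Gamma$.

These are the splitting inferences that appear in AVATAR proofs (cf. Petković Komel, Rawson and Suda 2025). The assumptions of a clause are written here as negated names, and the SAT-solver's reasoning is written as resolution.

## 4. Liberal Resolution

We will pass through a more permissive calculus, *liberal resolution* (**LR**), whose clauses are sets of literals. Its axioms are the input clauses and the tautologies $\ell\vee\overline\ell$. A *step* infers $K$ from earlier clauses $K_1$ and $K_2$, possibly equal, if there are substitutions $\sigma_1,\sigma_2$ and an atom $A$ (the *pivot*) with

$$K_1\sigma_1\subseteq K\cup\{A\}\qquad\text{and}\qquad K_2\sigma_2\subseteq K\cup\{\neg A\}.$$

Resolution, factoring, instantiation and weakening are all single steps. We say that a clause *covers* $K$ if some substitution maps all its literals into $K$.

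**Lemma 1.** *A **CR** refutation of size $s$ yields an **LR** refutation with at most $s^2$ steps.*

*Proof.* Translate a node with clause $c$ and open instances $\Delta$ into $c\vee\bigvee_{\ell\in\Delta}\overline\ell$. Leaves become axioms, and the root becomes $\bot$. A conflict is one step. Clause learning leaves the translation unchanged, up to renaming. A unit propagation with $j$ unit premises takes $\max(j,1)$ steps, which remove the literals $\overline{\ell'_i}\sigma$ one at a time. Its main premise has at least $j$ literals, so $j\le s$. There are at most $s$ inferences. ∎

Since $\sigma_1$ and $\sigma_2$ are independent, the lemma holds whether or not **CR** renames a premise each time it is used.

**Lemma 2.** *Suppose an **LR** refutation has $L\geq1$ steps, only input clauses as axioms, and clauses of size at most $w$. Then there is a resolution refutation of size $O(Lw^2)$.*

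*Proof.* This is the usual lifting argument. If a covering substitution identifies two literals, factoring them with a most general unifier preserves the cover. Hence a cover by $D$ can be made injective with at most $|D|$ factorings.

For each clause $K$ of the refutation we derive a clause of size at most $w$ that covers it. Axioms cover themselves. At a step, the induction hypothesis gives clauses $D_1$ and $D_2$ covering $K\cup\{A\}$ and $K\cup\{\neg A\}$. Make both covers injective. If one of them avoids its pivot literal, it covers $K$. Otherwise rename the clauses apart and resolve on the two literals mapped to $A$ and $\neg A$. The resolvent covers $K$ and has size at most $2w$. Making this cover injective reduces the size to at most $w$. Each step thus costs $O(w)$ inferences of size $O(w)$. ∎

**Lemma 3.** *Let $\Gamma$ and $E$ be variable-disjoint. Suppose an **LR** derivation from $S\cup\{\Gamma\}$ has $L$ steps and ends in a clause covering $E$. Then $E$ can be derived from $S\cup\{\Gamma\vee E\}$ in $L+1$ steps. Clause sizes grow by at most $|E|$, and no tautological axiom is added.*

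*Proof.* Let $E'$ be a copy of $E$ with fresh variables. Add $E'$ to the conclusion of every step, and let all substitutions fix its variables. Wherever $\Gamma$ was a premise, use $\Gamma\vee E$ and let the substitution send $E$ to $E'$. All steps remain valid. The last clause still covers $E$, so one more step gives $E$. ∎

Since $\bot$ covers every clause, Lemma 3 eliminates backtracking splitting, even when nested, at the cost of one step per branch.

## 5. Separation

Let $G$ be a directed acyclic graph with $n$ vertices, in-degree at most two, and a *target* vertex $r$. A *pebbling* is a sequence of vertex sets that starts with $\emptyset$ and ends with a set containing $r$. Each move either removes vertices or adds a vertex whose predecessors are all present. Let $p(G)$ be the least possible size of the largest set in a pebbling.

Paul, Tarjan and Celoni (1977) proved that, for some $\gamma>0$ and infinitely many $n$, there is such a graph with $p(G)\ge\gamma n/\log n$. We may assume that every vertex has a path to $r$, because deleting the others does not change $p(G)$.

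We list a sole predecessor twice, so that every non-source vertex $v$ has a pair $(u,w)$ of predecessors. The clause set $S(G)$ consists of:

- for each source $v$, the clause $P^v_0(c^v)\vee P^v_1(c^v)$;
- for each $v$ with predecessors $(u,w)$ and all $a,b\in\{0,1\}$, the clause
$$\neg P^u_a(x)\vee\neg P^w_b(y)\vee P^v_0(f^v_{ab}(x,y))\vee P^v_1(f^v_{ab}(x,y));$$
- the *goal clauses* $\neg P^r_0(x)$ and $\neg P^r_1(x)$.

By induction along $G$, one of $P^v_0$ and $P^v_1$ is non-empty for every $v$. This contradicts the goal clauses. Splitting can follow this argument directly.

**Theorem 1.** *$S(G)$ has an **RS** refutation of size $O(n)$ in which every named component is a single literal.*

*Proof.* For $v\ne r$, let $e^v_a=\langle\neg P^v_a(x)\rangle$ and $N_v=\neg e^v_0\vee\neg e^v_1$. Let $N_r=\bot$.

Visit the vertices in reverse topological order. Resolve away the positive literals in the clauses for $v$, using the goal clauses if $v=r$ and the component axioms for $e^v_0,e^v_1$ otherwise. For a source, this gives $N_v$. For any other vertex, it gives the four clauses

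$$\neg P^u_a(x)\vee\neg P^w_b(y)\vee N_v. \tag{1}$$

The first two literals share no variables, so two splits give $e^u_a\vee e^w_b\vee N_v$.

Now derive the remaining clauses $N_v$ in topological order. For fixed $a$, resolve $N_w$ with the clauses for $b=0$ and $b=1$, and factor to obtain $e^u_a\vee N_v$. Resolve $N_u$ with these two results, and factor to obtain $N_v$. Each vertex contributes constant size, and the last clause is $N_r=\bot$. ∎

**Example 1.** Let $v\neq r$ have two distinct sources $u,w$ as predecessors. The literals $\neg P^v_0(x)$ and $\neg P^v_1(x)$ are jointly inconsistent with the clauses for $u$, $w$ and $v$. In **RS** this is recorded by the two-literal clause $N_v$. If **CR** takes them as decisions and refutes them from the same clauses, the learned clause must contain all eight atoms $P^v_i(f^v_{ab}(c^u,c^w))$.

The example only shows that one way of using **CR** is wasteful. To exclude all others, we show that a refutation can keep hold of a witness only inside a negative literal.

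Let $S$ be a clause set in which some negative unit clauses are designated as goal clauses. Fix an **LR** refutation of $S$, and build ground terms from the symbols of $S$, those of the refutation, and a new constant $*$. We use the following terms.

- A set $I$ of ground atoms is *admissible* if none of them contains $*$ and $I$, as a Herbrand interpretation, satisfies all non-goal clauses.
- A *state* for $I$ is a pair $(X,\theta)$, where $X$ is a finite set of atoms, $\theta$ is a ground substitution and $X\theta\subseteq I$.
- A *frame* is a pair $(X,A)$, where $X$ is a finite set of atoms and $A$ is an atom all of whose variables occur in $X$. It *fits* $I$ if $(X\cup\{A\})\theta\subseteq I$ for some $\theta$.

**Lemma 4.** *If the refutation has $L$ steps, there is a set $\mathcal F$ of at most $L$ frames with the following property. For every admissible $I$, some sequence of states leads from $X=\emptyset$ to a set $X$ consisting of the atom of a goal clause, and each move from a state $(X,\theta)$ is of one of two kinds:*

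- Forgetting: *pass to $(X',\theta')$, where for some $\sigma$ we have $X'\sigma\subseteq X$ and $\theta'$ agrees with $\sigma\theta$ on the variables of $X'$.*
- Extension: *pass to $(X\cup\{A\},\theta)$, where $(X,A)\in\mathcal F$.*

*Proof.* Let $K^-$ be the set of atoms occurring negatively in $K$. For each step with conclusion $K$ and pivot $A$, put $(K^-,A)$ into $\mathcal F$ if it is a frame.

Given $I$, walk from $\bot$ towards the axioms. Maintain a clause $K$ and a ground substitution $\theta$ such that $K\theta$ is false in $I$. Then $(K^-,\theta)$ is a state.

Suppose $K$ is the conclusion of a step with pivot $A$. First redefine $\theta$ to be $*$ on every variable that does not occur in $K^-$. This is a forgetting move. The negative literals of $K\theta$ are unchanged, and any positive literal that changes now contains $*$. Hence $K\theta$ is still false. There are two cases.

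- *$A\theta\notin I$.* Then $K_1\sigma_1\theta$ is false and $K_1^-\sigma_1\subseteq K^-$. Passing to $K_1$ and $\sigma_1\theta$ is a forgetting move.
- *$A\theta\in I$.* Then $A\theta$ does not contain $*$, so every variable of $A$ occurs in $K^-$, and $(K^-,A)\in\mathcal F$. Moreover, $K_2\sigma_2\theta$ is false and $K_2^-\sigma_2\subseteq K^-\cup\{A\}$. Passing to $K_2$ and $\sigma_2\theta$ is an extension followed by a forgetting move.

The walk ends at an axiom that is false in $I$. This must be a goal clause. ∎

**Theorem 2.** *Every **LR** refutation of $S(G)$ has at least $2^{p(G)}$ steps.*

*Proof.* Let $\alpha$ assign a bit to each vertex. Define $t_v=c^v$ for a source, and
$$t_v=f^v_{\alpha(u)\alpha(w)}(t_u,t_w)$$
for a vertex with predecessors $(u,w)$. Distinct vertices have distinct terms, and every subterm of one of these terms is again one of them. The set $I_\alpha$ of all atoms $P^v_{\alpha(v)}(t_v)$ is admissible. Take the sequence of states given by Lemma 4, and put

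$$B(X,\theta)=\{v : s\theta=t_v\text{ for some term } s \text{ occurring in } X\}.$$

Here $s$ ranges over all subterms, including variables.

*The sets $B$ form a pebbling.* The first set is empty, and the last contains $r$. A forgetting move adds no vertex: if $s$ occurs in $X'$, then $s\sigma$ occurs in $X$ and $s\theta'=s\sigma\theta$.

Suppose an extension by $A$ adds the vertex $v$, through a subterm $s$ of $A$. Then $s$ is not a variable, because the variables of $A$ already occur in $X$. So either $v$ is a source, or $s=f^v_{ab}(s_1,s_2)$ with $s_1\theta=t_u$ and $s_2\theta=t_w$. In both cases the predecessors of $v$ belong to the new set. The new vertices can therefore be added legally in topological order.

It follows that, for every $\alpha$, there are $(X,A)\in\mathcal F$ and $\theta$ such that $Y=X\cup\{A\}$ satisfies

$$Y\theta\subseteq I_\alpha\qquad\text{and}\qquad |B(Y,\theta)|\ge p(G). \tag{2}$$

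*Each frame serves few assignments.* Assume $Y\theta\subseteq I_\alpha$. Every occurrence of a term $s$ in $Y$ is of one of three kinds:

- It is the argument of $P^v_a$. Then $s\theta=t_v$ and $\alpha(v)=a$.
- It is the first argument of $f^v_{ab}$, where $v$ has predecessors $(u,w)$. Then $s\theta=t_u$ and $\alpha(u)=a$.
- It is the second argument of such a symbol. Then $s\theta=t_w$ and $\alpha(w)=b$.

Thus $Y$ alone determines both the set $B(Y,\theta)$ and the values of $\alpha$ on it. A single frame satisfies (2) for at most $2^{n-p(G)}$ of the $2^n$ assignments. Hence $|\mathcal F|\ge2^{p(G)}$. ∎

**Corollary 1.** *For infinitely many $N$, there is a clause set that has an **RS** refutation of size $N$ naming only single literals, while all its resolution refutations and all its **CR** refutations have size $2^{\Omega(N/\log N)}$.*

*Proof.* Apply Theorems 1 and 2 to the graphs of Paul, Tarjan and Celoni. Resolution needs at least $2^{p(G)}$ inferences. By Lemma 1, **CR** needs size at least $2^{p(G)/2}$. ∎

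The bound for **CR** holds for arbitrary decision literals, unifiers and nestings of clause learning. By Lemma 3, a resolution refutation with backtracking splitting also needs at least $2^{p(G)}$ inferences and branches in total. The two forms of splitting in Section 3 are therefore exponentially far apart.

## 6. Separation without Function Symbols

The functions $f^v_{ab}$ act as Skolem functions with unnecessary arguments. One might therefore suspect that the separation depends on a careless Skolemization. However, terms can be replaced by bit strings that are chosen one bit at a time.

Fix $m\ge1$ and use only the constants $0$ and $1$. Let $\bar x,\bar y$ be $m$-tuples of variables, and let $\bar z_j=(z_1,\dots,z_j)$. For each $v$ with predecessors $(u,w)$, all $a,b\in\{0,1\}$ and $0\le j<m$, the set $S_m(G)$ contains

$$
\begin{aligned}
&\neg P^u_a(\bar x)\vee\neg P^w_b(\bar y)\vee Q^v_{ab,0}(\bar x,\bar y),\\
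&\neg Q^v_{ab,j}(\bar x,\bar y,\bar z_j)\vee Q^v_{ab,j+1}(\bar x,\bar y,\bar z_j,0)\vee Q^v_{ab,j+1}(\bar x,\bar y,\bar z_j,1),\\
&\neg Q^v_{ab,m}(\bar x,\bar y,\bar z_m)\vee P^v_0(\bar z_m)\vee P^v_1(\bar z_m).
\end{aligned}
$$

For a source, omit the indices $ab$, the arguments $\bar x,\bar y$, and the negative literals of the first clause. The goal clauses are $\neg P^r_0(\bar x)$ and $\neg P^r_1(\bar x)$.

**Theorem 3.** *$S_m(G)$ has an **RS** refutation of size $O(nm)$ naming only single literals. Every **LR** refutation of it has at least $2^{\min(m,p(G))}$ steps.*

*Proof.* For the upper bound, define $N_v$ as in Theorem 1, with $\bar x$ in place of $x$. The third clause yields $\neg Q^v_{ab,m}(\bar x,\bar y,\bar z_m)\vee N_v$. Two resolutions with the second clause, followed by factoring, lower the last index by one. When the index reaches $0$, the first clause yields (1), or $N_v$ for a source. The rest is as in Theorem 1.

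For the lower bound, choose all $\alpha(v)\in\{0,1\}$ and $t_v\in\{0,1\}^m$ independently and uniformly. Let $I$ consist of the atoms
$$P^v_{\alpha(v)}(t_v)\qquad\text{and}\qquad Q^v_{\alpha(u)\alpha(w),j}(t_u,t_w,t_v|_j)\quad(0\le j\le m),$$
where $t_v|_j$ is the prefix of length $j$, with the same omissions for sources. This set is admissible.

Let $B(X)$ consist of the vertices $v$ such that $X$ contains a $P^v$-atom, or a $Q^{v'}$-atom for an immediate successor $v'$ of $v$. We single out two kinds of frames $(X,A)$.

- *Large frames:* $|B(X\cup\{A\})|\ge p(G)$. If the frame fits $I$, its predicate symbols prescribe $\alpha$ on this set. So it fits with probability at most $2^{-p(G)}$.

- *Guessing frames:* for some $v\in B(X\cup\{A\})\setminus B(X)$, there is no $Q^v$-atom in $X$. Suppose the frame fits $I$ through $\theta$. Each argument of each atom in $X\theta$ is then a coordinate of some $t_{v'}$ with $v'\ne v$. The predicate and the argument position determine which coordinate. Also, a fixed block of $m$ arguments of $A\theta$ equals $t_v$, and each argument of $A$ is a constant or a variable of $X$. Hence $t_v$ equals a string determined by the frame and the other strings $t_{v'}$. So the frame fits with probability at most $2^{-m}$.

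Consider the sequence of Lemma 4. The set $B$ starts empty and finally contains $r$, and forgetting never enlarges it. If an extension by a non-guessing frame adds $v$, then $X$ contains a $Q^v$-atom, so all predecessors of $v$ lie in $B(X)$. Thus a sequence without guessing frames gives a pebbling, and must use a large frame.

For every outcome, then, some large or guessing frame in $\mathcal F$ fits $I$. The union bound gives $|\mathcal F|\cdot2^{-\min(m,p(G))}\ge1$. ∎

**Corollary 2.** *Corollary 1 holds for function-free clause sets with the bound $2^{\Omega(\sqrt{N/\log N})}$.*

*Proof.* Take the same graphs and $m=\lceil\gamma n/\log n\rceil\le p(G)$. Then $N=O(nm)=O(m^2\log m)$. Apply Theorem 3 and Lemma 1. ∎

## 7. Simulation of Splitting

Lemma 3 allows a case distinction on the truth of a clause, at a cost that is additive over the cases. Distinguishing cases on every name could produce $2^{\Theta(N)}$ branches. Instead, we search the given refutation for one inference with true premises and a false conclusion. The search is a weighted version of the recursion of Paterson and Valiant (1976) and Dymond and Tompa (1985).

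Consider a directed acyclic multigraph with a start vertex. Each edge has a positive weight and a hidden truth value, and querying the value costs the weight. The task is to find a vertex that satisfies two conditions: it is the start vertex or the tail of an edge found false, and all its incoming edges have been found true.

**Lemma 5.** *Suppose the total weight is at most $W$ and the weight entering each vertex is at most $b$, where $W\ge2b$. Then the task can be solved at cost $O(W/\log(W/b))$.*

*Proof.* Scale the weights so that $b=1$. Let $D(W)$ be the optimal worst-case cost, and let $g(W)=W/\log W$. Querying every edge and walking back along false edges shows that $D(W)\le W$.

Fix a sufficiently large constant $W_0$ and let $c=\max(12,\log W_0)$. We prove $D(W)\le c\,g(W)$ for $W\ge2$ by induction on $\lceil W\rceil$. For $W\le W_0$ this follows from $D(W)\le W$.

For $W>W_0$, let $V_1$ be the longest prefix of a topological order whose incoming edges weigh at most $W/2$ in total. Let $V_2$ be the rest. The edges ending in $V_2$ weigh at most $W/2+1$. Let $\xi$ be the weight of the edges from $V_1$ to $V_2$. If the start vertex lies in $V_1$, we search there at cost at most $D(W/2)\le c\,g(W)$. Otherwise there are two cases.

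- *$\xi\le3g(W)$.* Query all crossing edges. If one is false, search $V_1$ from its tail. If none is, search $V_2$. Since $g(W/2+1)\le\frac34g(W)$ for large $W$, the cost is at most $3g(W)+\frac34c\,g(W)\le c\,g(W)$.

- *$\xi>3g(W)$.* Search $V_2$, ignoring crossing edges. Then query the crossing edges into the vertex found. If one is false, search $V_1$ from its tail. The cost is at most
$$D\big(W/2+1-3g(W)\big)+1+D(W/2).$$
For large $W$, both arguments are at least $W/4$. By induction the cost is at most
$$1+c\,\frac{W+1-3g(W)}{\log W-2}\;=\;1+c\,g(W)-c\,\frac{g(W)-1}{\log W-2}\;\le\;c\,g(W).\qquad∎$$

**Theorem 4.** *If $S$ has an **RS** refutation of size $N$, then it has a resolution refutation and a **CR** refutation of size $2^{O(N/\log N)}$.*

*Proof.* Call the clauses of the given refutation *lines*, and let $C_K$ be the name-free part of a line $K$. Let $\mathcal G$ contain, up to renaming, all non-empty clauses $C_K$ and all clauses whose names occur in the refutation. It has at most $2N$ members, each of size at most $N$.

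A *case* is a pair $(T,F)$ of disjoint subsets of $\mathcal G$, regarded as true and false respectively. Let $E_F$ be the disjunction of the members of $F$, renamed apart. A *solution* of the case is an **LR** derivation of $E_F$ whose axioms belong to $S\cup T$. A solution of $(\emptyset,\emptyset)$ is a refutation of $S$.

*Branching.* Let $\Gamma\in\mathcal G\setminus(T\cup F)$. A solution of $(T,F\cup\{\Gamma\})$ derives $\Gamma\vee E_F$. By Lemma 3, it combines with a solution of $(T\cup\{\Gamma\},F)$ to give a solution of $(T,F)$. The numbers of steps add, with one extra step. Clause sizes grow by at most $2N^2$.

*Querying a line.* The *items* of $K$ are its name literals and, if non-empty, $C_K$. The items $\Gamma$ and $\langle\Gamma\rangle$ are true if $\Gamma\in T$ and false if $\Gamma\in F$. For $\neg\langle\Gamma\rangle$ it is the other way round. A line is true if some item is true, and false if all its items are false. In particular, $\bot$ is false.

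To *query* $K$, go through its items, branching on each undecided one, and stop at the first true item. A query has at most $|K|+1$ outcomes. We give it weight $\log(|K|+1)$.

*Closing a case.* Suppose a line $K$ is false and all its premises are true. We claim that the case has a solution with at most two steps. It suffices to find a clause covering $E_F$ that is in $S\cup T$ or follows from $S\cup T$ in one step. Note that $C_K$ covers $E_F$, since it is empty or belongs to $F$.

- *$K$ is an input clause.* Then $C_K=K\in S$.
- *$K$ is a component axiom.* This cannot happen, since its clause $\Gamma$ would lie in both $T$ and $F$.
- *$K$ comes from factoring, or from resolution on an atom that is not a name.* The name literals of the premises occur in $K$, so they are false. Hence the name-free parts of the premises lie in $T$, and one step yields $C_K$.
- *$K$ comes from resolution on a name.* In one premise $K'$, the pivot literal is not true. Its other name literals occur in $K$, so they are false. Hence $C_{K'}\in T$, and this clause covers $C_K$.
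- *$K$ comes from splitting off $\Gamma$.* The name literals of the premise are false, so $\Gamma\vee C_K\in T$. Since $\langle\Gamma\rangle$ is false, $\Gamma\in F$. The clauses $\Gamma$ and $C_K$ are variable-disjoint and both cover $E_F$. Hence so does their disjunction.

*Finding such a line.* A *head* is a line that is an axiom or the conclusion of a resolution. Every line descends from a unique head by a chain of factorings and splits. Form a multigraph on the heads as follows. For each premise $K'$ of a resolution with conclusion $K$, draw an edge from the head of $K'$ to $K$. The edge has the weight and the truth value of $K'$. The start vertex is the head of the final line.

A premise of a resolution with conclusion $K$ has size at most $|K|+1$. Hence the total weight is at most $\sum_K2\log(|K|+2)\le4N$. The weight entering a vertex is at most $2\log(N+1)$. By Lemma 5, queries of total weight $O(N/\log N)$ find a head whose premises are true and from which a chain leads to a false line.

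Query this head. If it is false, the case is closed. Otherwise, binary search along the chain finds a true line followed by a false one, which also closes the case. This adds weight $O(\log^2N)$.

*Counting.* A query of weight $\omega$ has at most $2^\omega$ outcomes. The resulting tree of cases therefore has $M=2^{O(N/\log N)}$ leaves. Each path has at most $2N$ branchings, since each branching decides a new member of $\mathcal G$. Combining the solutions of the leaves gives an **LR** refutation with at most $3M$ steps, clauses of size $O(N^3)$, and axioms from $S$. Lemma 2 turns it into a resolution refutation of size $O(MN^6)$, which **CR** simulates linearly. ∎

## 8. Related Work

Splitting through propositional symbols is due to Riazanov and Voronkov (2001) and de Nivelle (2001). Voronkov (2014) combined it with a SAT-solver. Hoder and Voronkov (2013) compare many variants experimentally, and Ebner, Blanchette and Tourret (2023) give a common framework for their completeness. We know of no earlier superpolynomial separation of splitting with names from first-order resolution or from **CR**.

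The propositional clauses derived in Theorem 1 are, up to signs, the pebbling formulas used by Ben-Sasson, Impagliazzo and Wigderson (2004). They proved a gap of $2^{\Omega(n/\log n)}$ between tree-like and general resolution. They also showed that a refutation with $L$ clauses can be made tree-like at cost $2^{O(L\log\log L/\log L)}$. Their pair of results is the model for Corollary 1 and Theorem 4. Buresh-Oppenheim and Pitassi (2007) prove exponential lower bounds for negative resolution, which resembles the game in Lemma 4. Those lower bounds concern restricted forms of propositional resolution. In Theorem 2 the calculus is unrestricted, and the first-order terms force the pebbling.

Baaz and Leitsch (1992, 1994) showed that introducing function symbols, or changing the Skolemization, can shorten proofs non-elementarily. The unnecessary Skolem arguments in $S(G)$ follow their theme. Splitting adds only nullary predicates, and Theorem 4 bounds what this weaker mechanism can gain.

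Theorems 2 and 3 also apply to other first-order forms of clause learning. The recent framework of Briefs and Weidenbach (2026), which simulates SCL(FOL), derives its learned clauses by resolution and factoring steps. Each of these is a step of **LR**. Without its theory rules, it therefore needs at least $2^{p(G)}$ such steps on $S(G)$.

## 9. Conclusion

Splitting and clause learning can each be expressed in **CR**, but clause learning over the names of split components has no efficient simulation there. The worst-case cost is $2^{\Theta(N/\log N)}$ literals, and it is the same for resolution. A proof format that is to record such proofs compactly needs an additional rule.

For components that are single literals, a small addition suffices. For each named literal $\ell(\bar x)$, allow the Henkin axiom $\overline{\ell(\bar c)}\vee\ell(\bar x)$ with fresh constants $\bar c$, which preserves satisfiability. If $\langle\ell\rangle$ is replaced by $\ell(\bar c)$, a split becomes an instantiation and a component axiom becomes the Henkin axiom. Lemma 2 then gives a polynomial simulation. What **CR** lacks here is thus a way to refer to the counterexample to a failed decision without listing the candidates.

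Two questions remain open. Our short refutations reuse names, and we do not know the cost of eliminating splitting when every split introduces fresh ones. For function-free clause sets, there is still a gap between Corollary 2 and Theorem 4.
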